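\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\Stag}{\mathsf{Stag}}
\newcommand{\Best}{\mathsf{Best}}

\title{Single-Machine Scheduling with Costly Preemption:\\ Improved Fallbacks and Deterministic Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ jobs with unknown sizes in a known range $[1,D]$, all available at time zero on one machine. The objective is total completion time plus a price $\lambda>0$ for each interruption. For this model, Bridges (2026) analysed a geometric fallback that takes over when a reported upper bound on a job size fails. We give a fallback whose worst-case coefficient on $m\ge2$ unfinished jobs is at most $\frac{2m}{m+1}\bigl(1+\sqrt{\lambda/(m-1)}\bigr)$, for every $D$. At a fixed price this tends to $2$ as $m$ grows, while the geometric coefficient stays bounded away from $2$.

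We then study the best coefficient $\Gamma$ of any deterministic policy without predictions. For all parameters, $\Gamma=\Theta(\min\{n,\sqrt D,\sqrt{1+\lambda/n}\})$. For fixed $\lambda$ and $n,D\to\infty$, we obtain the sharp second-order term $\Gamma=2+(1+o(1))\sqrt{2\lambda/n}$. For $n\ll\lambda\ll n^3$, we show $\Gamma\sim\min\{\sqrt D,2\sqrt{\lambda/n}\}$. For fixed $\lambda$ and $D$, we show that $\Gamma\to\sqrt D$ if $D\le4$ and that $\Gamma=2+\Theta(n^{-1/2})$ if $D>4$. The new fallback also gives guarantees for the full interval policy that tolerate any number of violated upper bounds, provided the lower bounds are valid.
\end{abstract}

\section{Introduction and contributions}
The problem $1||\sum C_j$ is solved by SPT when job sizes are known. When they are unknown and interruptions are free, equal sharing is within a factor $2n/(n+1)$ of SPT \cite{mpt}. Bridges \cite{bridges} charges $\lambda$ for each interruption and supplies each job with a reported interval. His policy runs the jobs in order of reported upper bound until one such bound fails. It then serves the $m$ unfinished jobs in rounds with $K$ geometric thresholds. His main theorem bounds the cost of this fallback, relative to the residual optimum, by
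\begin{equation}\label{eq:psi}
\Psi_{m,D,\lambda}(K)=1+\frac{m-1}{m+1}D^{1/K}+\lambda\beta_K(D),\qquad
\beta_K(D)=\max_{1\le q<K}qD^{-q/K},
\end{equation}
with $\beta_1=0$. For fixed $D>1$ and $\lambda>0$, the optimized value $\Psi^*_{m,D,\lambda}=\min_K\Psi_{m,D,\lambda}(K)$ increases with $m$ to a limit above $2$. That paper claims neither optimality over all policies nor a matching lower bound.

We show that the relevant price is $\mu=\lambda/n$ rather than $\lambda$. Our policies choose service increments from the number of unfinished jobs instead of the service already given. Each job then trails equal sharing by an additive amount of order $\sqrt{\lambda n}$ when $\mu\le1$. Our lower bounds show that the resulting dependence on $\mu$ is the right one for deterministic policies.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We give a fallback with coefficient at most $\frac{2m}{m+1}(1+\sqrt{\lambda/(m-1)})$ for $m\ge2$, without using $D$ (Theorem~\ref{thm:fallback}). For $m\ge4$, the better of this fallback and a plain list strictly improves \eqref{eq:psi} for every $D>1$, $\lambda>0$ and $K$ (Proposition~\ref{prop:compare}).
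\item We determine the optimal deterministic coefficient $\Gamma$ up to absolute constants for all $n,D,\lambda$. As $n\to\infty$, we determine it up to a factor $1+o(1)$ if $D\le4$, if $\mu\to0$, or if $1\ll\mu\ll n^2$ (Theorem~\ref{thm:main}).
\item If $\mu\to0$, $\lambda n\to\infty$ and $D\to\infty$, we prove that $\Gamma-2\sim\sqrt{2\mu}$. The upper bound uses staggered thresholds. The lower bound uses an adversary that lets a job end as soon as it has fallen a prescribed time behind equal sharing. For every fixed $D>4$, the order $\sqrt\mu$ persists under the same conditions on $\lambda$.
\item In Bridges's bounds for the full interval policy, we replace the additive term $\Psi^*_{m,D,\lambda}$ by $1+2\sqrt{\lambda/n}$. The single-failure hypothesis is weakened to validity of the lower endpoints (Theorem~\ref{thm:full}).
\end{enumerate}

\section{Model, interruption cost, and benchmark identities}
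We use the model of \cite{bridges} and take the known minimum job size as the unit of time.

\begin{definition}[Instances and cost]
An instance is a vector $p\in[1,D]^n$ of job sizes, with $1\le D<\infty$. The machine serves one job at a time, in finitely many intervals, and service is never lost. Leaving an unfinished job is an \emph{interruption}. A schedule with completion times $C_j$ and $P$ interruptions costs
\[
J=F+\lambda P,\qquad F=\sum_jC_j,\qquad\lambda>0.
\]
We write $e_j(t)$ for the service received by job $j$ up to time $t$, and $\mu=\lambda/n$.
\end{definition}

\begin{definition}[Optimal coefficient]
A \emph{policy} is deterministic, knows $n,D,\lambda$, and learns $p_j$ only when job $j$ finishes. Its coefficient is $\sup_pJ(p)/\OPT(p)$, where $\OPT$ is the cost of SPT. The infimum of this coefficient over all policies is $\Gamma=\Gamma_{n,D,\lambda}$.
\end{definition}
Nothing is learned during idle time, and deleting it raises neither $F$ nor $P$. We therefore assume that policies do not idle. Reports play no role until Section~\ref{sec:full}.

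For a positive vector $p$, put $N_p(v)=\#\{j:p_j>v\}$ and
\[
W(p)=\sum_jp_j=\int_0^\infty N_p,\qquad
E(p)=\sum_i\sum_j\min\{p_i,p_j\}=\int_0^\infty N_p^2.
\]
Under equal sharing, job $j$ finishes at time $\sum_i\min\{p_i,p_j\}$, so $E$ is the total completion time of that rule.

\begin{lemma}[Benchmark identities]\label{lem:bench}
If $p$ has $k$ entries, then $\OPT=(E+W)/2$ and $E\le\frac{2k}{k+1}\OPT$. If $p\in[1,U]^n$, then $E\ge n^2$ and $\OPT\le\frac12(1+\sqrt U/n)E$.
\end{lemma}
\begin{proof}
SPT costs $\sum_jp_j+\sum_{i<j}\min\{p_i,p_j\}=(E+W)/2$, and $N_p\le k$ gives $E\le kW$. In the bounded case, $N_p=n$ on $[0,1)$, and Cauchy--Schwarz gives $W\le\sqrt{UE}\le\sqrt UE/n$.
\end{proof}

The next lemma is a finite-$n$ form, for unit weights, of a bound of Ayalon and Cohen \cite{ac}.

\begin{lemma}[List bound]\label{lem:list}
On $[1,D]^n$, every nonpreemptive list has coefficient at most $n$ and at most $1+\frac n{n+1}(\sqrt D-1)$.
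\end{lemma}
\begin{proof}
The first bound follows from $F\le nW$. The jobs longer than $v$ at worst occupy the first $N_p(v)$ positions, so $2F-W\le\int(2nN_p-N_p^2)$. Put $c=\sqrt D$. The function $2nN_p-(1+c)N_p^2$ equals $(1-c)n^2$ on $[0,1)$, is at most $n^2/(1+c)$ on $[1,D)$, and vanishes afterwards. Its integral is therefore nonpositive. Thus $2F-W\le cE$, that is, $F\le\OPT+(c-1)E/2$. Now apply Lemma~\ref{lem:bench}.
\end{proof}

\section{Fixed-cycle and staggered policies}
Both policies are tuned to an integer $n$ and may be run on any list of $k\le n$ jobs of size at least one. To \emph{serve a job up to $T$} means to run it until it finishes or its cumulative service is $T$.

\begin{definition}[Fixed-cycle policy $\Cyc_n$]
Let $L=\lambda+\sqrt{\lambda n}$ and $T_0=1$. In round $h=1,2,\ldots$, let $N_h$ be the number of jobs unfinished at the start of the round. Set
\[
T_h=T_{h-1}+L/N_h,
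\]
and serve these jobs up to $T_h$ in list order.
\end{definition}

\paragraph{Worked example.}
Take $n=\lambda=3$, so that $L=6$, and sizes $(7,2,4)$. The first threshold is $3$, and job 2 finishes at time $5$. Two jobs survive, so the second threshold is $6$, and job 3 finishes at time $12$. Job 1 finishes at time $13$. Hence $F=30$, $P=3$ and $J=39$, against $\OPT=21$.

\medskip
With common thresholds, the last job in a round can trail equal sharing by almost $L$. Spreading the thresholds evenly halves this lag for the same cycle length. Completions disturb the spacing, so the second policy restores it from time to time.

\begin{definition}[Staggered policy $\Stag_n$]
Put
\[
\delta=\sqrt{\mu/2},\qquad\eta=\frac{2\sqrt\delta}{1+2\sqrt\delta},\qquad B=\frac{\delta n}{1-\eta}.
\]
The policy works in epochs. An epoch has a base level $b$, initially $1$, and starts with some number $N$ of unfinished jobs. Let $h=2B/N^2$, and assign slots $s=1,2,\ldots$ cyclically to these $N$ jobs in list order.

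In slot $s$, its owner, if unfinished, is served up to $b+hs$. This continues through the first slot $s^*$ after which at most $(1-\eta)N$ jobs are unfinished. In the following $N-1$ slots, the unfinished owners are served up to $b+hs^*$. This level is the base of the next epoch.
\end{definition}

Define the increasing function
\[
\varphi(\mu)=\min\Bigl\{\sqrt\mu,\ \sqrt{\mu/2}\,\bigl(1+(8\mu)^{1/4}\bigr)^2\Bigr\}.
\]
Let $\Best_n$ be $\Cyc_n$ if the first term attains the minimum at $\mu=\lambda/n$, and $\Stag_n$ otherwise.

\section{Fallback bound with interruption costs}
\begin{theorem}[Cost relative to equal sharing]\label{thm:upper}
On any $k\le n$ jobs with sizes $p_j\ge1$, the policy $\Best_n$ satisfies
\begin{equation}\label{eq:upper}
J\le E(p)+\varphi(\lambda/n)\Bigl(n^2+\int_1^\infty N_p^2\Bigr).
\end{equation}
For $k=n$, this gives $J\le(1+\varphi(\mu))E(p)\le\frac{2n}{n+1}(1+\varphi(\mu))\OPT(p)$.
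\end{theorem}
\begin{proof}
\emph{Fixed cycles.} Put $\delta=\sqrt\mu$ and $w=\delta n$, so that $L=\lambda+w=(1+\delta)w$. The cost $F$ is the time integral of the number of unfinished jobs. The first unit of service of each job contributes at most $k$ to it. Service at levels between $T_{h-1}$ and $T_h$ is given in round $h$, when at most $N_h$ jobs are unfinished. That round causes at most $N_{h+1}$ interruptions. Hence
\[
J\le k^2+\sum_h\Bigl(\int_{T_{h-1}}^{T_h}N_hN_p(v)\dd v+\lambda N_{h+1}\Bigr).
\]
For all real $z$ and $N>0$,
\[
\frac LN\bigl(Nz-(1+\delta)z^2\bigr)+Lz-wN=-\frac{(Lz-wN)^2}{wN}\le0.
\]
Take $N=N_h$ and $z=N_p(v)\ge N_{h+1}$, and average over $v\in(T_{h-1},T_h)$. This interval has length $L/N_h$, so
\[
\int_{T_{h-1}}^{T_h}\bigl(N_hN_p-(1+\delta)N_p^2\bigr)+\lambda N_{h+1}\le w(N_h-N_{h+1}).
\]
The right sides sum to $wk\le\delta n^2$. Since $E=k^2+\int_1^\infty N_p^2$, we obtain \eqref{eq:upper} with $\sqrt\mu$ in place of $\varphi$.

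\emph{Staggered thresholds.} Now let $\delta=\sqrt{\mu/2}$. Suppose job $j$ finishes in slot $s$ of an epoch. Then $p_j\ge b+h(s-N)^+$, because either $s\le N$ or the job survived slot $s-N<s^*$.

For $1\le i<N$, consider the job that is $i$ places before $j$ in the cyclic order. By time $C_j$ it has received at most $b+h(s-i)^+\le p_j+(N-i)h$. Jobs finished in earlier epochs have size at most $b\le p_j$. Adding up the service given before $C_j$ yields
\[
C_j\le\sum_i\min\{p_i,p_j\}+\frac{hN^2}2.
\]
Thus $F\le E+kB$.

An epoch causes at most $s^*+N-1$ interruptions. If $s^*>N$, then more than $(1-\eta)N$ jobs are unfinished just before slot $s^*$, and each has size above $b+h(s^*-N)$. Therefore
\[
\int_b^{b+hs^*}N_p^2\ge2B(1-\eta)^2(s^*-N),
\]
an inequality that is trivial if $s^*\le N$. The level intervals of different epochs are disjoint, and their values of $N$ sum to at most $k/\eta$. Hence
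\[
P\le\frac1{2B(1-\eta)^2}\int_1^\infty N_p^2+\frac{2k}\eta.
\]
Using $\lambda=2\delta^2n$, we get \eqref{eq:upper} with $\varphi$ replaced by
\[
\frac\delta{1-\eta}+\frac{4\delta^2}\eta=\delta(1+2\sqrt\delta)^2=\sqrt{\mu/2}\,\bigl(1+(8\mu)^{1/4}\bigr)^2.\qedhere
\]
\end{proof}

A \emph{residual vector} is a vector $r=(r_1,\ldots,r_m)$ with $0<r_1\le D$ and $r_2,\ldots,r_m\in[1,D]$. Its first entry is the remainder of the job that violated its report. Write $r^-=(r_2,\ldots,r_m)$. As in \cite{bridges}, the possibly short job goes first.

\begin{definition}[Fallback]\label{def:fallback}
Run job 1 for one unit of time or until it finishes. If it finishes, apply $\Best_{m-1}$ to the other jobs. Otherwise apply $\Best_m$ to all $m$ jobs, counting that unit as the beginning of the first visit to job 1. The \emph{$n$-tuned fallback}, for $n\ge m$, uses $\Best_n$ in both cases.
\end{definition}

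\begin{theorem}[Fallback bound]\label{thm:fallback}
For every residual vector $r$ with $m\ge2$, the fallback has cost at most $\Phi_{m,\lambda}\OPT(r)$, where
\[
\Phi_{m,\lambda}=\frac{2m}{m+1}\Bigl(1+\varphi\Bigl(\frac\lambda{m-1}\Bigr)\Bigr)
\le\frac{2m}{m+1}\Bigl(1+\sqrt{\frac\lambda{m-1}}\Bigr).
\]
For $1\le m\le n$, the $n$-tuned fallback satisfies \eqref{eq:upper} with $r$ in place of $p$.
\end{theorem}
\begin{proof}
If $r_1>1$, apply Theorem~\ref{thm:upper}. The first target of job 1 exceeds one, so the initial unit adds no interruption. If $r_1\le1$, the cost is $mr_1$ plus the cost on $r^-$. Moreover $E(r)=(2m-1)r_1+E(r^-)$, and $N_r=N_{r^-}$ on $[1,\infty)$. Applying Theorem~\ref{thm:upper} to $r^-$ proves the second claim. In either case the fallback itself costs at most $(1+\varphi(\lambda/(m-1)))E(r)$, and Lemma~\ref{lem:bench} proves the first claim.
\end{proof}

\section{Lower bounds for deterministic policies}
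\subsection{Ending all jobs at once}
The first adversary watches the policy and then makes every unfinished job as short as possible. This device is standard \cite{mpt,wz,bp}. What we need is an exact account of the two ends of the size range.

Fix $1<U\le D$ and run a policy on the instance $(U,\ldots,U)$. At time $t$, let $a$ be the number of finished jobs and $b$ the number with $e_j<1$. Let $\mathcal G$ be the set of the other $g=n-a-b$ jobs. Put
\[
X=\sum_{j\in\mathcal G}e_j,\qquad G=\sum_{\{i,j\}\subseteq\mathcal G}|e_i-e_j|,\qquad x_j=\max\{1,e_j\},
\]
and let $P_t$ count the interruptions before $t$.

\begin{lemma}[Stopping lemma]\label{lem:stop}
For $c\ge1$, put $z=b-ca$ and
\[
H_c=cG+X\bigl(2z-(c-2)g\bigr)-(c-1)z^2-2cgz+(U-c^2)\,a\bigl(2n-(c+1)a\bigr).
\]
For every time $t$, the coefficient of the policy is at least
\[
\frac{c+(H_c+2\lambda P_t)/E(x)}{1+\sqrt U/n}.
\]
\end{lemma}
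\begin{proof}
Give job $j$ size $\min\{U,x_j+\xi\}$, with $\xi>0$. The schedule up to $t$ is unchanged. The $i$th of the $a$ finished jobs ends no earlier than $iU$. Every job of $\mathcal G$ ends no earlier than $Ua+X$. The $i$th of the remaining $b$ jobs to finish ends no earlier than $Ua+X+i$. Thus
\[
2F\ge Ua^2+b^2+2(g+b)(Ua+X).
\]
Counting pairs class by class gives
\[
E(x)=Ua^2+b^2+2b(g+a)+(2a+g)X-G.
\]
Expanding shows that $2F-cE(x)\ge H_c$. Apply Lemma~\ref{lem:bench} and let $\xi\to0$.
\end{proof}

\begin{proposition}[First-order bound]\label{prop:first}
If $1\le c\le\min\{\sqrt D,2\sqrt{1+\mu}\}$, then $\Gamma\ge c(1-5c/n)$.
\end{proposition}
\begin{proof}
We may assume $1<c\le n$. Take $U=c^2$, $\theta=(c-2)^+/2$ and $w=z-\theta g$. During the run, $w$ moves from $n$ to $-cn$ in downward steps of size $1+\theta$ or $c-\theta$. Both are at most $c$, so at some time $0\le w<c$. At that time $2z\ge(c-2)g$ and $(1+\theta)g\le b+g\le n$. Substituting $z=\theta g+w$ gives
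\[
H_c\ge-(c-1)z^2-2cgz\ge-g^2\theta\bigl((c-1)\theta+2c\bigr)-3c^2n.
\]
Let $\lambda'=n(c^2-4)^+/4$, so that $\lambda'\le\lambda$. For $c\le2$ the term in $g^2$ vanishes. For $c>2$ we have $g\le2n/c$, and therefore
\[
g^2\theta\bigl((c-1)\theta+2c\bigr)=\frac{g^2(c^3-c^2-4)}4\le\frac{gn}2\Bigl(c^2-c-\frac4c\Bigr)\le2\lambda'g.
\]
All but at most one job of $\mathcal G$ have been interrupted, so $P_t\ge g-1$. Hence $H_c+2\lambda P_t\ge-2\lambda'-3c^2n\ge-\frac72c^2n$. Since $E(x)\ge n^2$, Lemma~\ref{lem:stop} gives a coefficient of at least $c(1-\frac{7c}{2n})/(1+\frac cn)\ge c(1-\frac{5c}n)$.
\end{proof}

The same lemma gives the order of the second term as soon as $D>4$. The proof is in Appendix~\ref{app:four}.

\begin{proposition}[Second-order bound for a fixed range]\label{prop:four}
For every $D>4$ there is $\gamma_D>0$ such that $\Gamma\ge2+(\gamma_D-o(1))\sqrt\mu$ whenever $\mu\to0$ and $\lambda n\to\infty$.
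\end{proposition}

\subsection{Ending jobs one at a time}
To obtain the sharp constant, the adversary releases a least-served job whenever that job is already $B$ time units behind equal sharing. Nearly every job then pays this lag. The rule also keeps the service levels close together, so the policy can advance them only by interrupting often. Two complications need care: the policy may leave jobs below the minimum size, and it may finish jobs at the maximum size.

\begin{proposition}[Sharp second-order bound]\label{prop:sharp}
Let $\delta=\sqrt{\mu/2}$, $0<\omega\le1$, $M=2(1+\delta)/\omega^2$ and $U=6M+10$. If $\min\{n,D\}\ge U$, then
\[
\Gamma\ge\frac{2+2\delta\bigl(1-(8+4\delta)\omega-U/n\bigr)}{1+\sqrt U/n}.
\]
\end{proposition}
\begin{proof}
Fix a policy. Put $B=\delta n$ and $t_0=n+B$, and note that $\lambda=2\delta B$.

\emph{Step 1: the adversary.} A job is \emph{open} until the adversary \emph{seals} it. An open job behaves as if its size were $U$, and it stays open if it finishes. Its value is $x_j=\max\{1,e_j\}$. Sealing freezes $x_j$ and fixes $p_j=\min\{U,x_j+\xi\}$, for a small $\xi>0$. These choices are consistent with the history, so they define a single instance on which the policy behaves as described.

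Delete from the time axis all service that a sealed job receives beyond $x_j$. This can only lower completion times. From now on, $t$, $e_j$ and $C_j$ refer to the shortened axis. Let $N$ be the number of open jobs and $y$ their least value, and define
\[
f=\sum_{j\text{ open}}(x_j-y),\qquad d=\sum_j(1-e_j)^+,\qquad
S=\sum_j(x_j-1),\qquad Q=\sum_{i<j}\bigl(\min\{x_i,x_j\}-1\bigr).
\]
At all times, $t=n+S-d$ and $E(x)=n^2+S+2Q$.

Stage 1 lasts while $t<M(N-1)$. During it, whenever $f-d\ge B$, the adversary seals an open job of value $y$. Both conditions are tested again after each seal. Let the stage end at time $t_1$, with a set $O$ of $k$ open jobs. Then
\begin{equation}\label{eq:tk}
M(k-1)\le t_1\le Mk.
\end{equation}
In Stage 2, nothing is sealed until the jobs of $O$ have received $3k$ further units of service. This is possible because their total size $Uk$ exceeds $t_1+3k$. At that time $t_2$, all of them are sealed. For the final values, write $E_j=\sum_i\min\{x_i,x_j\}$ and $E=\sum_jE_j$.

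\emph{Step 2: basic properties.} In Stage 1 we have $y\le\max\{1,t/N\}<U$, so only unfinished jobs are sealed. Since $y$ never decreases, all sealed values are at most $y$. Therefore
\begin{equation}\label{eq:clock}
t=\sum_j\min\{x_j,y\}+f-d.
\end{equation}
The sum is the same for current and for final values. The quantity $f-d$ starts at $-n$, is continuous between seals, and does not increase at a seal. Thus $f-d\le B$ up to time $t_1$, and a job $j\notin O$ is sealed exactly at time $E_j+B$.

We have $E_j\ge n+x_j-1$. So no job is sealed before $t_0$, and only jobs of value one are sealed at $t_0$. As $t_0\le Mn/2<M(n-1)$, it follows that $t_1\ge t_0$. By \eqref{eq:tk}, $k\ge n/M\ge2$. Sealed jobs receive at most $n\le t_1$ units of service in Stage 2, so
\begin{equation}\label{eq:t2}
t_2\le2t_1+3k\le(2M+3)k.
\end{equation}

\emph{Step 3: completion times.} Let $\nu(t)$ count the jobs outside $O$ that are sealed but unfinished at time $t$. Then
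\[
\sum_{j\notin O}C_j=\sum_{j\notin O}(E_j+B)+\int\nu\dd t.
\]
For $j\in O$, we have $t_2=E_j+\sum_{i\in O}(x_i-x_j)^+-d(t_2)$. Summing over $O$ gives
\[
kt_2=\sum_{j\in O}E_j+G_O-k\,d(t_2),\qquad G_O=\sum_{\{i,j\}\subseteq O}|x_i-x_j|.
\]
At time $t_2$, let $a$ jobs of $O$ be finished and let $b$ of them have $e_j<1$. Since $3k\le\sum_Ox_j\le t_2+k$, inequality \eqref{eq:t2} gives
\[
G_O\ge a\sum_{j\in O}(U-x_j)\ge2at_2,\qquad G_O\ge b\sum_{j\in O}(x_j-1)\ge2bk.
\]
Hence $G_O\ge at_2+bk$. Also $d(t_2)\le b+\nu(t_2)$, so
\[
\sum_{j\in O}C_j\ge(k-a)t_2\ge\sum_{j\in O}E_j-k\nu(t_2).
\]
The $3k$ units of Stage 2 spent on $O$ contribute at least $k\nu(t_2)$ to $\int\nu$. Let $\Lambda\ge0$ be the integral of $\nu$ over all other times. We have shown that
\begin{equation}\label{eq:F}
F\ge E+(n-k)B+\Lambda.
\end{equation}

\emph{Step 4: interruptions.} We claim that
\begin{equation}\label{eq:P}
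\lambda P+\Lambda\ge2\delta Q(t_1)-(1+4\delta)\delta nk.
\end{equation}
We use twice the following observation: if at most $n_0$ jobs have value above one, then $2Q\le n_0S$. Put $d_0=d(t_0)$, so that $S(t_0)=B+d_0\le t_0$. If $t_1=t_0$, only jobs of $O$ have value above one. Then $2Q(t_1)\le kt_0=(1+\delta)nk$, and \eqref{eq:P} is trivial.

Suppose $t_1>t_0$. When $y=1$, equation \eqref{eq:clock} reads $f-d=t-n$. So every job of value one at time $t_0$ is sealed at that time. Let $n_0$ be the number of other jobs. From $t_0$ onwards, $\psi=n_0S-2Q\ge0$. Only jobs sealed at $t_0$ contribute to $d$, so $\nu\ge d$.

While such a job is served, $d$ falls at unit rate, and it eventually reaches zero. These times contribute at least $d_0^2/2$ to $\Lambda$. At all other times in $[t_0,t_1]$, $S$ rises at unit rate. These times contribute at least $\frac{n_0}n\int_{t_0}^{t_1}\tilde d\dd S$, where $\tilde d=\min\{d,B\}$. Since $\tilde d$ is nonincreasing and $\psi\ge0$, integration by parts gives $\int_{t_0}^{t_1}\tilde d\dd\psi\ge-B\psi(t_0)$. Consequently,
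\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac{d_0^2}2+\frac2n\int_{t_0}^{t_1}\tilde d\dd Q-\delta n_0(B+d_0)+2\delta Q(t_0).
\end{equation}

A \emph{run} is a maximal interval of service to one job in the original schedule. An open job $j$ served just before a time $t\in(t_0,t_1]$ is not sealed at $t$. Indeed, if $x_j=y$ at $t$, then $j$ was the unique least open job just before $t$. In that case $f$ was strictly decreasing, and $f-d<B$ at $t$. If $x_j>y$, only jobs of value $y$ are sealed at $t$, because sealing the last of them strictly lowers $f$.

Call the part of a run of an open job that lies in $[t_0,t_1]$ a \emph{piece}, if it has positive length. Let $\Pi$ be the number of pieces. During a piece of job $j$, the quantity $d$ is constant. The quantity $Q$ rises by some $z\le\sum_i(x_i-x_j)^+\le f\le B+d$, where the bounds are evaluated at the start of the piece. We have
\[
\lambda+\frac2n\tilde dz=2\delta\Bigl(B+\frac{\tilde dz}B\Bigr)\ge2\delta z.
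\]
The inequality is clear if $z\le B$ or $\tilde d=B$. Otherwise it follows from $\tilde dz/B\ge d\ge z-B$. Summing over pieces and using \eqref{eq:Lambda} gives
\[
\lambda(\Pi+n_0)+\Lambda\ge2\delta Q(t_1)+\frac{d_0^2}2-\delta n_0(d_0-B)\ge2\delta Q(t_1).
\]
The last step uses $\delta n_0\le B$ and $B(d_0-B)\le d_0^2/4$.

For each of the $n_0$ jobs, take the run in which its service first exceeds one. At most one of these runs contains a piece. Together with the runs containing pieces, this gives at least $\Pi+n_0-1$ distinct runs. All but at most one of them end before $t_1$, with their job still open. Such a run ends either in an interruption or in the completion of a job of $O$. Hence $P\ge\Pi+n_0-k-2$. Since $\lambda(k+2)\le2\lambda k=4\delta^2nk$, this proves \eqref{eq:P}.

\emph{Step 5: conclusion.} Adding \eqref{eq:F} and \eqref{eq:P} gives
\[
J\ge E+\delta\bigl(n^2+2Q(t_1)-(2+4\delta)nk\bigr).
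\]
In Stage 2, $E(x)$ grows at rate at most $2k$ for at most $3k$ units of time. Also $S(t_1)\le Un\le UE/n$. Thus
\[
n^2+2Q(t_1)\ge E-UE/n-6k^2.
\]
By \eqref{eq:clock} and $t_1\ge(1+\delta)n$, every $j\in O$ has $E_j\ge t_1-B\ge t_1/(1+\delta)$. By \eqref{eq:tk}, $t_1\ge Mk/2$. Hence $E\ge k^2/\omega^2$. Together with $E\ge n^2$, this gives $k^2\le\omega E$ and $nk\le\omega E$. Therefore
\[
J\ge E\bigl[1+\delta\bigl(1-(8+4\delta)\omega-U/n\bigr)\bigr].
\]
Finally, $\OPT(p)\le\frac12(1+\sqrt U/n)E+n^2\xi$ by Lemma~\ref{lem:bench}. Let $\xi\to0$.
\end{proof}

\section{The optimal deterministic coefficient}
\begin{theorem}[Optimal coefficient]\label{thm:main}
Let $\mu=\lambda/n$ and $c_*=\min\{\sqrt D,2\sqrt{1+\mu}\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $n\ge1$, $D\ge1$ and $\lambda>0$,
\[
c_*\Bigl(1-\frac{5c_*}n\Bigr)\le\Gamma\le\min\{\sqrt D,\,2+2\varphi(\mu)\},
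\qquad
\tfrac1{20}\min\{n,c_*\}\le\Gamma\le\sqrt2\min\{n,c_*\}.
\]
\item Let $n\to\infty$. If $D\le4$, or $\mu\to0$, or $\mu\to\infty$ with $\mu=o(n^2)$, then $\Gamma=(1+o(1))c_*$.
\item Let $D\to\infty$ and $\lambda n\to\infty$, with $\mu$ bounded. Then $(\sqrt2-o(1))\sqrt\mu\le\Gamma-2\le2\sqrt\mu$. If also $\mu\to0$, then
\[
\Gamma=2+(1+o(1))\sqrt{2\lambda/n}.
\]
\item Let $\mu\to0$ and $\lambda n\to\infty$. For fixed $D>4$, we have $\Gamma=2+\Theta(\sqrt\mu)$, with constants depending on $D$. For $D\le4$, in contrast, $\Gamma<2$ for all $n$ and $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:list} and Theorem~\ref{thm:upper}. Here we use $2+2\sqrt\mu\le2\sqrt2\sqrt{1+\mu}$, and $2\varphi(\mu)=\sqrt{2\mu}+O(\mu^{3/4})$ as $\mu\to0$.

The first lower bound in (i) is Proposition~\ref{prop:first}. For the second, take $c=\min\{c_*,n/10\}$. Then $\Gamma\ge c/2$, by that proposition if $c\ge1$ and trivially otherwise. In each case of (ii), $c_*=o(n)$ and the first two bounds in (i) are asymptotically equal.

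For (iii), fix $\omega$ in Proposition~\ref{prop:sharp}. Then $U$ is bounded, and $\delta n=\sqrt{\lambda n/2}\to\infty$. So the hypotheses eventually hold and $U/n=o(\delta)$. This gives $\liminf(\Gamma-2)/(2\delta)\ge1-O(\omega)$, and we let $\omega\to0$. The lower bound in (iv) is Proposition~\ref{prop:four}.
\end{proof}

The lower bounds also apply to deterministic policies that receive interval reports. It suffices to give every job the same report.

\section{Numerical illustration}
Table~\ref{tab} compares the two fallback coefficients. The values of $\Psi^*$ are taken from \cite{bridges}. The last row uses the monotonicity in $m$ proved there.

\begin{table}[ht]
\centering
\caption{Proved residual coefficients for $D=50$. The last column is valid for every $D$.}\label{tab}
\begin{tabular}{rrrr}
\toprule
$m$&$\lambda$&$\Psi^*_{m,50,\lambda}$&$\Phi_{m,\lambda}$\\
\midrule
5&0.10&1.9972&1.9302\\
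5&1.00&2.8198&2.5000\\
10&0.10&2.1827&2.0098\\
10&1.00&3.0848&2.4242\\
1000&1.00&$>3.08$&2.0612\\
\bottomrule
\end{tabular}
\end{table}

\section{From the fallback bound to the full policy}\label{sec:full}
Now each job has a report $[\ell_j,u_j]$ with $0<\ell_j\le u_j\le\rho\ell_j$. We keep the first phase of \cite{bridges}. Jobs run nonpreemptively in nondecreasing order of $u_j$, until some job is unfinished after $u_j$ units of service. From this \emph{trigger} onwards, we use the $n$-tuned fallback of Definition~\ref{def:fallback}.

Let $R_{n,D}$ be the exact worst-case coefficient of a nonpreemptive list on $[1,D]^n$, which is computed in \cite{bridges}. We also use \cite[Theorem~1.2]{ac}, in the following unit-weight form. If $v_j\le p_j\le\rho v_j$ for all $j$, then a list in nondecreasing order of $v_j$ costs at most $\sqrt\rho\,\OPT(p)$. Taking $v_j=u_j/\rho$ shows that the first phase has coefficient at most
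\[
A=\min\{\sqrt\rho,R_{n,D}\}
\]
when all intervals are valid. For arbitrary reports, it has coefficient at most $R_{n,D}$ if no trigger occurs.

\begin{theorem}[Full-policy bounds]\label{thm:full}
If $p_j\ge\ell_j$ for all $j$, then, however many upper bounds are violated,
\[
J\le\Bigl(A+1+\frac{2n}{n+1}\varphi(\lambda/n)\Bigr)\OPT(p).
\]
For arbitrary reports, the same bound holds with $R_{n,D}$ in place of $A$.
\end{theorem}
\begin{proof}
Without a trigger, the list bounds above suffice. Suppose a trigger at time $\tau$ leaves a residual vector $r$ with $m$ entries. Let $V$ be $m\tau$ plus the completion times of the jobs already finished. Then $J$ is $V$ plus the cost of the fallback.

Continuing the list would cost at least $V+\OPT(r^-)$. Hence
\[
V\le R_{n,D}\OPT(p)-\OPT(r^-).
\]
If the lower endpoints are valid, put $p'_j=\min\{p_j,u_j\}$, and let $p''$ be the restriction of $p'$ to the jobs of $r^-$. All intervals are valid for $p'$, and the list on $p'$ agrees with our schedule until $\tau$. Thus $V+\OPT(p'')\le\sqrt\rho\,\OPT(p')$. The difference $\OPT(p')-\OPT(p'')$ consists of the single-job and pair terms that involve a job outside $r^-$. Each of these is monotone in the sizes, so the difference is at most $\OPT(p)-\OPT(r^-)$. It follows that
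\[
V\le\sqrt\rho\,\OPT(p)-\OPT(r^-).
\]

Next, $\OPT(r)-\OPT(r^-)\le W(r)$, and therefore
\[
E(r)=2\OPT(r)-W(r)\le\OPT(p)+\OPT(r^-).
\]
Since $N_r\le N_p$, Theorem~\ref{thm:fallback} bounds the fallback cost by $E(r)+\varphi(\lambda/n)E(p)$. Add $V$ and apply Lemma~\ref{lem:bench}.
\end{proof}

For $\rho=1$, the first coefficient is at most $2+2\varphi(\mu)$. The reports $[1,1]$ always have valid lower endpoints and carry no information. By Theorem~\ref{thm:main}(iii), this bound is therefore optimal to second order among deterministic policies when $\mu\to0$, $\lambda n\to\infty$ and $D\to\infty$.

For $n=10$, $D=50$ and $\rho=2$, the first coefficient is below $R_{10,50}=545/104$ for all $\lambda\le24$. The corresponding range in \cite{bridges}, for a single failure with $m=10$, ends near $\lambda=1.238$. Part of this gain comes from the list bound of \cite{ac}.

\section{Comparison with the geometric fallback}
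\begin{proposition}[Strict improvement]\label{prop:compare}
Let $m\ge4$, $D>1$ and $\lambda>0$. Choose between the fallback and continuing the list according to which has the smaller proved bound. The resulting residual coefficient is at most
\[
\min\Bigl\{\Phi_{m,\lambda},\ 1+\frac m{m+1}(\sqrt D-1)\Bigr\},
\]
and this is strictly less than $\Psi_{m,D,\lambda}(K)$ for every $K\ge1$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:list} extends to residual vectors. If $r_1<1$, job 1 adds $mr_1$ both to the list cost and to the optimum of $r^-$. This proves the upper bound.

Put $c=D^{1/K}$, $a_m=\frac{m-1}{m+1}$ and $q=\lceil1/(c-1)\rceil$. Then $1/q\le c-1$ and $(q-1)(c-1)<1$.

Suppose $q<K$. The function $s\mapsto qs(1+s)^{-q}$ increases while $(q-1)s\le1$. Hence
\[
(c-1)\beta_K(D)\ge(c-1)qc^{-q}\ge(1+1/q)^{-q}>1/\mathrm e.
\]
By the arithmetic--geometric mean inequality,
\[
\Psi_{m,D,\lambda}(K)-\frac{2m}{m+1}=a_m(c-1)+\lambda\beta_K(D)
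>2\sqrt{\frac{a_m\lambda}{\mathrm e}}\ge\frac{2m}{m+1}\sqrt{\frac\lambda{m-1}}.
\]
The last step holds because $(m-1)^2(m+1)\ge\mathrm em^2$ for $m\ge4$.

Suppose $q\ge K$. Then $(K-1)(c-1)<1$, so $D<\mathrm ec$. Thus $\sqrt D-1<\sqrt{\mathrm ec}-1\le\mathrm ec/4<\frac{m-1}mc$. The list bound is then below $1+a_mc\le\Psi_{m,D,\lambda}(K)$.
\end{proof}

\section{Related work}
The closest work is \cite{bridges}. From it we take the model, the trigger, the placement of the triggering job, the split of the cost at the trigger, and the idea of capping a size at its report. Bartal et al.\ \cite{bartal} earlier charged a constant per preemption, for jobs that arrive online with known sizes.

Motwani, Phillips and Torng \cite{mpt} proved that equal sharing is optimal among deterministic policies when preemption is free and sizes are unrestricted. They also showed that geometric thresholds approach the factor $2$ with logarithmically many preemptions per job. Blue, Im and Lindermayr \cite{bil} use predictions to reduce that number. Their algorithm for unrelated machines also works in epochs that end on a fixed fraction of events. In both papers, the guarantees bound the preemption count separately from total completion time.

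J\"ager et al.\ \cite{jssw} analyse geometric probing with restarts. J\"ager, Klimm, Schicker and Warode \cite{jksw} extend that analysis to preemption that loses a fraction of the progress made. The overhead there scales with the job, whereas our price is fixed. Our staggering can be viewed as a deterministic counterpart of their random offsets. Dividing a fixed period among the runnable jobs is a familiar systems idea, as in the target latency of the Linux CFS scheduler. Bounding a schedule by its additive lag behind processor sharing is standard in fair queueing \cite{pg}.

Ayalon and Cohen \cite{ac} proved the square-root list bound and its optimality among deterministic \emph{nonpreemptive} policies. Theorem~\ref{thm:main} shows that, for unit weights and a common range $[1,D]$ with $D\le4$, preemption does not help asymptotically at any positive price. Wei and Zhang \cite{wz}, Li, Christianson and Li \cite{lcl}, and Benomar and Perchet \cite{bp} study consistency against robustness with free preemption. Lemma~\ref{lem:stop} follows the stopping argument of \cite{wz,bp}, and accounting by service levels also appears in \cite{bp}. We know of no earlier lower bound for our objective that depends on the price.

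\section{Limitations and conclusion}
All results concern one machine, unit weights, simultaneous release and deterministic policies. Within this model, the optimal coefficient is now known up to absolute constants for all parameters. Its leading or second-order constant is known in the regimes listed in Theorem~\ref{thm:main}.

Several questions remain. When $\mu$ tends to a positive constant and $n,D\to\infty$, our bounds on $\Gamma-2$ differ by a factor $\sqrt2$. For fixed $D>4$, we determine the order of $\Gamma-2$ but not its constant. The second-order lower bounds need $\lambda n\to\infty$. Proposition~\ref{prop:compare} does not cover $m\le3$, and we do not claim that Theorem~\ref{thm:full} is optimal for $\rho>1$.

\appendix
\section{Proof of Proposition~\ref{prop:four}}\label{app:four}
Let $\Delta=\min\{1,D-4\}$, and use Lemma~\ref{lem:stop} with $U=4+\Delta$ and $c=2$. With $z=b-2a$ and $Y=X-2g$,
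\[
H:=H_2=2G+z(2Y-z)+\Delta a(2n-3a).
\]
We have $E(x)\le5n^2$, and $1/n=o(\sqrt\mu)$ because $\lambda n\to\infty$. It therefore suffices to find a time at which $H+2\lambda P_t\ge(\Delta/75-o(1))\sqrt\mu\,n^2$. We may assume that $H<\sqrt\mu\,n^2$ at all times, and that $n$ is large and $\mu$ small.

\emph{An interval on which most jobs lie in $\mathcal G$.} The integer $z$ falls from $n$ to $-2n$ in steps of one or two. Put $\eta=\Delta/1000$, and let $I$ be the time interval on which $|z|\le\eta n$. On $I$ we have $3a\le n-z$, so $2n-3a\ge n/2$. Also $|Y|\le3n$, so $|z(2Y-z)|\le7\eta n^2$. The assumption on $H$ gives $\Delta an/2\le8\eta n^2$. Hence, on $I$,
\[
a\le0.016n,\qquad b\le0.033n,\qquad g\ge0.95n.
\]
If $z<0$, then $a\ge|z|/2$, and so $\Delta a(2n-3a)\ge0.95\Delta n|z|$. Consequently, on $I$,
\begin{equation}\label{eq:cases}
H\ge2G+
\begin{cases}
z\,(2Y-\eta n),&z\ge0,\\
|z|\,(0.9\Delta n-2Y),&z<0.
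\end{cases}
\end{equation}

\emph{The mean service must rise.} Let $\bar e=X/g=2+Y/g$. At the start of $I$ we have $z\ge\eta n-2$. Then \eqref{eq:cases} and $H<\sqrt\mu\,n^2$ give $2Y\le\eta n+o(n)$, so $\bar e<2+0.1\Delta$. At some later time in $I$ we have $z\le-\eta n+2$. There the same argument gives $2Y\ge0.9\Delta n-o(n)$, so $\bar e>2+0.4\Delta$.

\emph{Service levels stay concentrated.} Consider a time in $I$ with $2+0.1\Delta\le\bar e\le2+0.4\Delta$. Both brackets in \eqref{eq:cases} are then nonnegative, so $0\le2G\le H<\sqrt\mu\,n^2$. Thus
\[
\sum_{j\in\mathcal G}|e_j-\bar e|\le\frac{2G}g\le\frac{\sqrt\mu\,n}{0.95}.
\]
At most $n/3.8$ jobs of $\mathcal G$ therefore deviate from $\bar e$ by more than $4\sqrt\mu$. So more than $2n/3$ jobs of $\mathcal G$ lie within $4\sqrt\mu$ of $\bar e$.

\emph{Counting interruptions.} On $I$, the mean $\bar e$ is continuous except for jumps of size $O(1/n)=o(\sqrt\mu)$. Let $s=\lfloor\Delta/(50\sqrt\mu)\rfloor$. For $0\le i\le s$, let $\tau_i$ be the first time in $I$ at which $\bar e\ge2+0.1\Delta+10i\sqrt\mu$. The concentration bound holds at every $\tau_i$, and successive means differ by more than $9\sqrt\mu$.

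At least $n/3$ jobs lie within $4\sqrt\mu$ of the mean at both $\tau_i$ and $\tau_{i+1}$. Each of them is served between these times and remains unfinished. All but at most one are therefore interrupted in between. At time $\tau_s$ we thus have $H\ge0$ and
\[
2\lambda P_{\tau_s}\ge2\mu n\,s\,(n/3-1)=(\Delta/75-o(1))\sqrt\mu\,n^2.
\]
This proves the proposition, with $\gamma_D=\Delta/375$.\qed

\begin{thebibliography}{99}
\bibitem{ac} O.~Ayalon and I.~R.~Cohen. The exact robustness of Smith's rule with predicted processing times. arXiv:2610.32197, 2026.
\bibitem{bartal} Y.~Bartal, S.~Leonardi, G.~Shallom and R.~Sitters. On the value of preemption in scheduling. In \emph{APPROX-RANDOM}, 2006.
\bibitem{bp} Z.~Benomar and V.~Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
\bibitem{bil} M.~Blue, S.~Im and A.~Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.
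\bibitem{bridges} L.~Bridges. Single-machine scheduling with interval predictions and costly preemption. arXiv:2609.15492, 2026.
\bibitem{jksw} S.~J\"ager, M.~Klimm, M.~Schicker and P.~Warode. Non-clairvoyant scheduling with lossy preemption. arXiv:2612.06462, 2026.
\bibitem{jssw} S.~J\"ager, G.~Sagnol, D.~Schmidt genannt Waldschmidt and P.~Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. \emph{Mathematical Programming}, 2025. arXiv:2211.02044.
\bibitem{lcl} S.~Li, N.~Christianson and T.~Li. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.
\bibitem{mpt} R.~Motwani, S.~Phillips and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science} 130(1):17--47, 1994.
\bibitem{pg} A.~K.~Parekh and R.~G.~Gallager. A generalized processor sharing approach to flow control in integrated services networks: the single-node case. \emph{IEEE/ACM Transactions on Networking} 1(3):344--357, 1993.
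\bibitem{wz} A.~Wei and F.~Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In \emph{NeurIPS}, 2020. arXiv:2010.11443.
\end{thebibliography}

\end{document}
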